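# How Inexact Can the Inner Solver Be? A Trichotomy for Working Set Algorithms with Non-Convex Sparse Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Working set algorithms for the non-convex Lasso solve each restricted problem up to a tolerance $\xi_k$. The guarantee stated for FireWorks by Rakotomamonjy, Flamary, Gasso and Salmon asks for $\sum_k\xi_k<\infty$. We determine how far this condition can be weakened, penalty by penalty. Every piecewise analytic penalty falls into one of three classes, each with a necessary and sufficient condition for convergence of bounded iterates. For $\xi_k=k^{-\nu}$, the conditions read $\nu>0$ (log-sum), $\nu>1/2$ (MCP, SCAD) and $\nu\ge1$ (cubic splines). The classification rests on two results about the objective. With the log-sum penalty, every data set with $d$ features has at most $5^d$ stationary points. With any piecewise analytic penalty that is not piecewise quadratic, stationary points can be flat to arbitrarily high order. Over all piecewise $C^2$ penalties, summability is exactly the right condition. Finally, FireWorks as stated can stall for every sequence of positive tolerances, and we prove that rescaling its residual repairs this.

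## 1 Introduction

Concave penalties such as SCAD (Fan and Li, 2001), log-sum (Candès et al., 2008) and MCP (Zhang, 2010) reduce the bias of the Lasso. In high dimension, the resulting problems are often solved by working set algorithms, which call an inner solver on a changing subset of the features. MaxVC (Boisbunon et al., 2014) selects the features that most violate optimality. FireWorks (Rakotomamonjy et al., 2020) adapts the geometric rule of Blitz (Johnson and Guestrin, 2015). Corollary 1 of the FireWorks paper states, with the proof omitted, that the iterates converge to a stationary point under sufficient decrease and summable tolerances.

Summability is the usual assumption for inexact descent. Frankel et al. (2015) use it to prove convergence on Kurdyka–Łojasiewicz (KL) functions. Sun et al. (2017) and Qiu et al. (2024) allow errors that increase the objective, under conditions on their tail sums. Non-summable errors have been treated through fixed-point or monotonicity assumptions (Lauga and Vaiter, 2026; Le et al., 2026).

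These results do not say what a given penalty requires. That depends on which stationary sets the penalty can produce as the data vary. Li and Pong (2018) proved that MCP and SCAD regression always have KL exponent $1/2$. Li et al. (2023) obtain the same exponent at nonzero local minimizers of $\ell_p$ regression. Woodworth and Chartrand (2016) prove convergence of iterative $p$-shrinkage by excluding a continuum of stationary points, a strategy that we also use.

Our contributions are the following. (1) We prove that a penalty with a non-constant rational derivative has finitely many stationary points on every data set, even with duplicated features. (2) We construct arbitrarily flat stationary points for every piecewise analytic penalty that is not piecewise quadratic, which gives a converse to the theorem of Li and Pong. (3) We deduce the exact tolerance conditions of Table 1, each with a matching non-convergent example. (4) We exhibit and repair a stall of FireWorks.

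| Penalties | Necessary and sufficient condition | For $\xi_k=k^{-\nu}$ |
|---|---|---|
| log-sum, transformed $\ell_1$, arctangent, exponential | none beyond $\xi_k\to0$ | $\nu>0$ |
| $\ell_1$, MCP, SCAD | $\sum_k\xi_k/\sqrt k<\infty$ | $\nu>1/2$ |
| any spline of degree at least 3 | $\sum_k\xi_k^p<\infty$ for all $p>1$ | $\nu\ge1$ |
| all piecewise $C^2$ penalties at once | $\sum_k\xi_k<\infty$ | $\nu>1$ |

*Table 1: Conditions on tolerances $\xi_k\downarrow0$ under which every bounded run with sufficient decrease converges.*

**Notation.** The design $X\in\mathbb R^{n\times d}$ has columns $x_j$, and $X_S$ is its restriction to the columns in $S$. We write $\mathrm{res}(w)=y-Xw$. For iterates $w_k\in\mathbb R^d$, we put $\rho_k=\mathrm{res}(w_k)$ and $\delta_k=\|w_{k+1}-w_k\|$. Unmarked norms are Euclidean, and $C$ denotes constants independent of $k$.

## 2 Least squares with concave regularizers

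### 2.1 The optimization problem

A *problem* is a pair $(X,y)$, with objective

$$f(w)=\tfrac12\|y-Xw\|^2+\sum_{j=1}^d r(|w_j|).$$

The *penalty* $r:[0,\infty)\to[0,\infty)$ is concave, non-decreasing and $C^1$, with $\lambda_0=r'(0)>0$. The violation of Fermat's condition at coordinate $j$ is

$$\mathrm{viol}_j(w)=\begin{cases}|x_j^\top\mathrm{res}(w)-\mathrm{sign}(w_j)\,r'(|w_j|)|&\text{if }w_j\ne0,\\ (|x_j^\top\mathrm{res}(w)|-\lambda_0)_+&\text{if }w_j=0.\end{cases}$$

A point is *stationary* if all violations vanish. Violations are lower semicontinuous, so the stationary set is closed.

We call $r$ *piecewise analytic* if finitely many knots cut $[0,\infty)$ into closed intervals, on each of which $r$ agrees with a function analytic on a neighborhood of that interval. Piecewise $C^2$, piecewise polynomial (spline) and piecewise quadratic penalties are defined likewise.

**Example 1.** The log-sum penalty $\lambda\log(1+t/\theta)$, the transformed $\ell_1$ penalty $\lambda t/(\theta+t)$ and $\lambda\arctan(t/\theta)$ have rational derivatives. The exponential penalty $\lambda(1-e^{-t/\theta})$ is analytic.

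**Example 2.** The $\ell_1$, MCP and SCAD penalties are piecewise quadratic. The penalty $\lambda(1-(1-t/\theta)_+^3)$, a $C^2$ analogue of MCP, is a cubic spline.

Partition $(0,\infty)$ into intervals at the knots, partition $(-\infty,0)$ symmetrically, and add $\{0\}$. A *cell* $\Gamma$ is a product of $d$ of these sets. There are finitely many cells. Each is convex and has a fixed support $S$. On $\Gamma$, the objective agrees with a function $f_\Gamma$ of $w_S$ that has the regularity of the pieces near the closure of $\Gamma$. Moreover,

$$\|\nabla f_\Gamma(w)\|_\infty=\max_{j\in S}\mathrm{viol}_j(w)\qquad(w\in\Gamma).\tag{1}$$

### 2.2 The stationary points of a penalty

Call $r$ *isolating* if all stationary points of every problem are isolated. Our examples are assembled from two kinds of blocks. Each is a problem together with a 1-Lipschitz curve $c:[0,1]\to(0,\infty)^d$.

- In a *valley*, every $c(t)$ is stationary and $c(0)\ne c(1)$. The objective is then constant along $c$.
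- In a *ramp of order $N\ge2$*, we have $f(c(t))=f(c(0))+\beta t^N$ for some $\beta>0$, and $\|\nabla f(c(t))\|_\infty\le t^{N-1}$.

**Lemma 1.** *A piecewise analytic penalty that is not isolating has a valley with an analytic curve. A penalty that is affine on some interval is not isolating. In particular, no spline is isolating.*

*Proof.* Suppose stationary points accumulate at $\bar w$. We may take them in one cell $\Gamma$. After deleting columns and changing their signs, $\Gamma$ lies in the positive orthant. The set $\{w\in\Gamma\setminus\{\bar w\}:\nabla f_\Gamma(w)=0\}$ is semianalytic and has $\bar w$ in its closure. By the curve selection lemma (Łojasiewicz, 1965), it contains an analytic arc tending to $\bar w$. A short subarc is a valley.

If $r'=b$ near $a>0$, take $X=(1\ \ 1)$ and $y=2a+b$. Then $(a+t,a-t)$ is stationary for all small $t$. Finally, the last piece of a concave non-decreasing spline is affine. ∎

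**Theorem 1.** *If $r'$ is a non-constant rational function of degree $q$, every problem with $d$ features has at most $(2q+3)^d$ stationary points. For log-sum, the bound is $5^d$. The exponential penalty is also isolating.*

*Proof.* Write $r'=P/Q$ with $P,Q$ coprime. Since $r'$ is bounded on $[0,\infty)$, we have $\deg P\le\deg Q=q$. Hence there is $R$ such that $|P(z)/Q(z)|\le R$ for all complex $z$ with $|z|>R$.

Fix a signed support of size $s$. Delete the other columns and absorb the signs into $X$. The corresponding stationary points lie in the complex algebraic set

$$V=\{w\in\mathbb C^s:\ Q(w_j)\,x_j^\top\mathrm{res}(w)=P(w_j)\text{ for all }j\}.$$

By coprimality, $Q(w_j)\neq0$ on $V$.

We claim that the residual is bounded on $V$. Given $w\in V$, let $J=\{j:|w_j|>R\}$. Because $X$ is real, the projector $\Pi=X_J(X_J^\top X_J)^+X_J^\top$ satisfies $(I-\Pi)X_J=0$. Therefore

$$\mathrm{res}(w)=X_J(X_J^\top X_J)^+\,X_J^\top\mathrm{res}(w)+(I-\Pi)\Big(y-\sum_{j\notin J}w_jx_j\Big).$$

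The entries of $X_J^\top\mathrm{res}(w)$ have modulus at most $R$, and so do the $w_j$ with $j\notin J$. There are finitely many sets $J$, so the claim follows.

By Chevalley's theorem, the image of a complex algebraic set under a polynomial is finite or cofinite in $\mathbb C$. Being bounded, $x_j^\top\mathrm{res}(w)=P(w_j)/Q(w_j)$ thus takes finitely many values on $V$. As $P/Q$ is not constant, $V$ is finite. Bézout's inequality gives $|V|\le(q+1)^s$. Summing over signed supports gives $\sum_s\binom ds2^s(q+1)^s=(2q+3)^d$.

For the exponential penalty we use the following theorem of Ax (1971). If $m\ge1$ power series $u_1,\dots,u_m$ in one variable have no constant term and are $\mathbb Q$-linearly independent, then $\mathbb C(u_1,\dots,u_m,e^{u_1},\dots,e^{u_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.

Suppose there is an analytic valley $c$, and put $u_j=-(c_j-c_j(0))/\theta$. After relabeling, let $u_1,\dots,u_m$ be a maximal $\mathbb Q$-independent subfamily. Stationarity makes each $e^{u_j}$ an affine function of $u_1,\dots,u_m$. The transcendence degree is then at most $m$, a contradiction. Lemma 1 concludes. ∎

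**Theorem 2.** *Let $r$ be analytic near some $a>0$. Then $r$ has a ramp of order 2. If also $r''(a)<0$ and $r'''(a)\ne0$, then for every $N\ge3$ it has a ramp of order $N$ with an invertible design of size $d=2N-3$.*

The proof is in the supplementary material. Every piecewise analytic penalty that is not piecewise quadratic has such a point $a$. Along a ramp, a KL inequality $(f-f(c(0)))^\vartheta\le C\|\nabla f\|$ forces

$$\vartheta\ge1-\frac1N=1-\frac2{d+3}.$$

So, among piecewise analytic penalties, only the piecewise quadratic ones can have a KL exponent below 1 that is valid for all data. In particular, log-sum has none.

## 3 Working set algorithms and analysis

### 3.1 Restricted problems and inexact runs

A *schedule* is a positive non-increasing sequence $\xi_k\to0$. A *run* is a sequence of working sets $\mathcal A_k$ and vectors $w_k$ supported in $\mathcal A_k$ such that, for some $\gamma>0$ and all $k$,

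$$f(w_{k+1})\le f(w_k)-\gamma\delta_k^2,\tag{D}$$

$$\mathrm{viol}_j(w_k)\le\xi_k\quad\text{for all }j\in\mathcal A_k.\tag{T}$$

These are the decrease and accuracy requirements that Rakotomamonjy et al. (2020) place on the inner solver. The selection rule is arbitrary, and pruning is allowed.

A schedule is *admissible* for $r$ if every bounded run on every problem converges. By (D), $f(w_k)$ decreases to a limit $f_\infty$, and

$$\gamma\sum_{i\ge k}\delta_i^2\le f(w_k)-f_\infty.\tag{2}$$

In particular, $\delta_k\to0$.

### 3.2 The feasible residual with an inexact solver

The selection rule decides whether a limit is stationary for the full problem. Let $\mathcal C_j=\{\rho:|x_j^\top\rho|\le\lambda_0\}$, with boundary $\mathcal C_j^=$, and let $\mathcal C=\bigcap_j\mathcal C_j$. FireWorks starts from $s_1\in\mathcal C$. It takes for $s_{k+1}$ the point of $[s_k,\rho_k]\cap\mathcal C$ nearest to $\rho_k$, and sets

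$$\mathcal A_{k+1}=\mathrm{supp}(w_k)\cup\{j:\mathrm{dist}(s_{k+1},\mathcal C_j^=)\le\tau_k\},\qquad\tau_k\ge\tau>0.$$

Section 4 shows that this rule can stall. *Rescaled FireWorks* replaces $\rho_k$ by

$$\hat\rho_k=\frac{\rho_k}{\max\{1,\ \max_{j\in\mathcal A_k}|x_j^\top\rho_k|/\lambda_0\}}.$$

This rescaling is standard in convex solvers (Massias et al., 2018). The next proof adapts the geometric argument of Johnson and Guestrin (2015).

**Proposition 1.** *The limit of a convergent run of rescaled FireWorks is stationary.*

*Proof.* Let $w_k\to\bar w$. By (T), Fermat's condition holds on the support of $\bar w$, and $\hat\rho_k\to\mathrm{res}(\bar w)$. It remains to show that $\mathrm{res}(\bar w)\in\mathcal C$.

Let $D_k=\|s_{k+1}-\hat\rho_k\|$, and suppose $D_k>0$ with $k\ge2$. Then some $j$ has $s_{k+1}\in\mathcal C_j^=$ and $\hat\rho_k\notin\mathcal C_j$. Rescaling forces $j\notin\mathcal A_k$, so $\|s_{k+1}-s_k\|>\tau$. In all cases,

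$$D_k\le(D_{k-1}+\|\hat\rho_k-\hat\rho_{k-1}\|-\tau)_+.$$

Hence $D_k=0$, and so $\hat\rho_k\in\mathcal C$, for all large $k$. ∎

**Relation with MaxVC.** The same conclusion holds for MaxVC, with or without pruning. There, $\mathcal A_{k+1}$ contains an index $j$ maximizing $\mathrm{dist}(\rho_k,\mathcal C_j)$ outside $\mathcal A_k$. By (T), this distance is at most $\|\rho_{k+1}-\rho_k\|+C\xi_{k+1}$. For indices in $\mathcal A_k$, the distance is at most $C\xi_k$. Both bounds tend to zero.

### 3.3 Convergence of the iterates

**Theorem 3.** *For a piecewise analytic penalty $r$, exactly one of the following holds.*

*(a) $r$ is isolating, and every schedule is admissible.*

*(b) $r$ is piecewise quadratic, and a schedule is admissible if and only if $\sum_k\xi_k/\sqrt k<\infty$.*

*(c) $r$ is neither, and a schedule is admissible if and only if $\sum_k\xi_k^p<\infty$ for every $p>1$.*

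The cases are exclusive by Lemma 1. Necessity is proved in Section 4.

*Proof of sufficiency.* (a) By (T), a cluster point with support $S$ is stationary for $(X_S,y)$. These stationary sets are closed and discrete, so a bounded run has finitely many cluster points. Since $\delta_k\to0$, its cluster set is connected, and is therefore a single point.

For (b) and (c), we first show that

$$f(w_k)-f_\infty\le C\xi_k^p,\tag{3}$$

with $p=2$ in case (b) and some $p>1$ in case (c). It suffices to consider the iterates in one cell $\Gamma$ that is visited infinitely often. If $\Gamma=\{0\}$, the left side is zero. Otherwise, $\|\nabla f_\Gamma(w_k)\|_\infty\le\xi_k$ by (1).

In case (b), $\nabla f_\Gamma$ is affine. Its range is closed, so it vanishes at some $z$. With $H$ the Hessian of $f_\Gamma$,

$$f_\Gamma(w)-f_\Gamma(z)=\tfrac12\nabla f_\Gamma(w)^\top H^+\nabla f_\Gamma(w).$$

Thus $f_\Gamma(z)=f_\infty$ and (3) holds. Boundedness was not used here.

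In case (c), the cluster points of these iterates form a compact set on which $f_\Gamma=f_\infty$ and $\nabla f_\Gamma=0$. Near each of them, the gradient inequality of Łojasiewicz (1965) gives $|f_\Gamma-f_\infty|\le C\|\nabla f_\Gamma\|^p$ for some $p>1$. A finite cover yields (3).

Now (2), (3) and the Cauchy–Schwarz inequality give

$$\sum_{2^l\le k<2^{l+1}}\delta_k\le C\,2^{l/2}\xi_{2^l}^{p/2}.$$

In case (b), the right side is summable by Cauchy condensation. In case (c), choose $p'\in(1,p)$. Monotonicity and $\sum\xi_k^{p'}<\infty$ give $\xi_k^{p'}\le C/k$, so the right side decays geometrically. In both cases $\sum\delta_k<\infty$. ∎

**Corollary 1.** *Under (D) and (T), rescaled FireWorks and MaxVC converge to a stationary point for every schedule with the log-sum penalty. With $\ell_1$, MCP or SCAD, they do so whenever $\sum_k\xi_k/\sqrt k<\infty$.*

No boundedness assumption is needed, because the log-sum objective is coercive and case (b) does not use one.

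The next theorem shows that summability is the best condition that does not depend on the penalty. Its proof, in the supplementary material, uses no KL inequality.

**Theorem 4.** *A schedule is admissible for every piecewise $C^2$ penalty if and only if $\sum_k\xi_k<\infty$.*

## 4 Worst-case examples

**Set-up.** To *stack* problems, we place their designs on a block diagonal and concatenate their targets. The objectives then add. In the non-convergent runs below, the initial working set contains every feature and no weight ever vanishes. Nothing is pruned, so they are runs of FireWorks, rescaled or not, and of MaxVC.

**Lemma 2.** *Suppose $r$ has a valley. If some problem has a bounded run $(w_k)$ with positive coordinates and $\sum_k\sqrt{f(w_k)-f(w_{k+1})}=\infty$, the schedule is not admissible.*

*Proof.* Let $h_k$ be the $k$-th term of the series. Move $\zeta_k$ back and forth between 0 and 1 by steps $h_k$, truncated at the endpoints. It reaches each endpoint infinitely often. Stack the problem with the valley, and consider $(w_k,c(\zeta_k))$. This sequence satisfies (T). Its objective drops by $h_k^2$, and its squared step is at most $(1+1/\gamma)h_k^2$. It is therefore a bounded run, and it does not converge. ∎

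**Necessity in Theorem 3(b).** We use a dyadic comparison of Copson–Stechkin type. Suppose $\sum\xi_k/\sqrt k=\infty$, and let $e_l=\min\{1,\xi_{2^{l+1}}\}$ for $l\ge0$. Then $\sum_l2^{l/2}e_l=\infty$.

On a ramp of order 2, take $w_k=c(t_k)$, where $t_{2^l}=e_l$ and $t_k^2$ is affine in $k$ on each interval $[2^l,2^{l+1}]$. Condition (T) holds because $t_k\le\xi_k$. Condition (D) holds because $t_k^2-t_{k+1}^2\ge(t_k-t_{k+1})^2$. Moreover,

$$\sum_k\sqrt{t_k^2-t_{k+1}^2}=\sum_l2^{l/2}\sqrt{e_l^2-e_{l+1}^2}\ \ge\ \sum_l2^{l/2}(e_l-e_{l+1})\ \ge\ \frac14\sum_l2^{l/2}e_l=\infty.$$

The last inequality uses $\sum_{i\le l}2^{i/2}\le4\cdot2^{l/2}$ and $e_l\to0$. Lemmas 1 and 2 conclude. ∎

For MCP and SCAD, this example fits inside generic data with $d>n$. Suppose $X\ne0$ has a kernel vector with no zero entry. Adding a large multiple of it to a least-squares solution gives a point $w^\circ$ near which $f(w)=\frac12\|X(w-w^\circ)\|^2+\text{const}$. The kernel direction serves as the valley, and any direction outside the kernel serves as the ramp.

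**Necessity in Theorem 3(c).** Suppose $\sum\xi_k^p=\infty$ for some $p>1$, and fix $\nu\in(1/p,1)$. Then $\xi_K\ge K^{-\nu}$ for infinitely many $K$. Choose $N\ge3$ with $\nu N/(N-1)<1$.

By Theorem 2, we can stack ramps of orders $2,\dots,N$, with parameters $t_2,\dots,t_N$. The flattest ramp will supply the decrease needed in Lemma 2. The others let the run keep up with sudden drops in the tolerance.

Up to a constant, the objective is $E=\sum_i\beta_it_i^i$. Put $\beta=\min_i\beta_i$. For $0<\eta\le1/16$, define

$$b_i=b_i(\eta)=\eta^{1/(i-1)},\qquad L=\lceil\eta^{-N/(N-1)}\rceil.$$

Then $\eta=b_2<\dots<b_N$. All violations are at most $\eta$ whenever $t_i\le b_i$ for every $i$.

*One stage.* Let $\eta'>0$ satisfy $b_N(\eta')\le\eta/2$. We move from $(b_i(\eta))_i$ to $(b_i(\eta'))_i$ as follows. Set $t_i=\min\{\sigma,b_i\}$, starting with $\sigma=b_N$. Repeatedly replace $\sigma$ by $\sigma'=\max\{(1-1/L)\sigma,\eta\}$. Once $\sigma=\eta$, jump to $(b_i(\eta'))_i$. The stage takes at most $T(\eta)=L\log(1/\eta)+2$ steps.

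We check (D). For $\sigma\in(b_{i-1},b_i)$ with $i\ge3$,

$$\frac{dE}{d\sigma}\ge\beta\sigma^{i-1}\ge\beta\sigma\,b_{i-1}^{\,i-2}=\beta\eta\sigma.$$

Since $\sigma'\ge\sigma/2\ge L(\sigma-\sigma')/2$ and $\eta L\ge1$, a step lowers $E$ by at least

$$\beta\eta\sigma'(\sigma-\sigma')\ge\tfrac\beta2(\sigma-\sigma')^2.$$

Its squared length is at most $N(\sigma-\sigma')^2$. The final jump has squared length at most $N\eta^2$, and the ramp of order 2 lowers $E$ by at least $3\beta\eta^2/4$. Hence (D) holds with $\gamma=\beta/(2N)$, whatever $\eta$ and $\eta'$ are.

During the first $L$ steps, $\sigma\ge(1-1/L)^Lb_N\ge b_N/4\ge\eta$. Each of these steps lowers $\beta_Nt_N^N$ by at least $\beta\sigma^N/L\ge\beta4^{-N}/L^2$, because $b_N^N\ge1/L$. The stage therefore contributes at least $2^{-N}\sqrt\beta$ to the series of Lemma 2.

*All stages.* By the choice of $N$, $T(K^{-\nu})=o(K)$. We can thus choose $K_1<K_2<\cdots$ such that, with $\eta_j=K_j^{-\nu}$,

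$$\eta_j\le\min\{\xi_{K_j},1/16\},\qquad b_N(\eta_{j+1})\le\eta_j/2,\qquad1+\sum_{i\le j}T(\eta_i)\le K_j.$$

Concatenate the stages from $\eta_j$ to $\eta_{j+1}$. Every iterate of stage $j$ has index $k\le K_j$ and violations at most $\eta_j\le\xi_k$, so (T) holds. The series of Lemma 2 diverges, and Lemma 1 supplies the valley. ∎

**Toy problem: a stall of FireWorks.** The last example uses an ordinary inner solver.

**Proposition 2.** *Take SCAD or $\ell_1$ with $\lambda=1$, $X=I_3$ and $y=(1.9,1.8,1.2)$. Start FireWorks, without rescaling, from zero weights, $s_1=0$ and $\mathcal A_1=\{1\}$, with $\tau_k=1/4$. Let the inner solver be warm-started proximal gradient with step $1/2$, run for at least one step and until (T) holds. For every schedule, (D) holds and $w_k\to(0.9,0.8,0)$, which is not stationary.*

*Proof.* The penalty equals $t$ on $[0,1]$, and the proximal subproblems are strictly convex. For $j\in\mathcal A_k$, an inner step therefore maps $w_j\in[0,y_j-1)$ to $(w_j+y_j-1)/2$. It halves the gap $e_j=y_j-1-w_j$, which stays positive. The $j$-th coordinate of the residual is $1+e_j$.

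The first call gives $\rho_1=(1+e_1,1.8,1.2)$ with $e_1\le0.45$. So $s_2=\rho_1/1.8$ has second coordinate $1$ and third coordinate $2/3$, and $\mathcal A_2=\{1,2\}$.

Every later residual has second coordinate above 1. Hence $[s_2,\rho_k]\cap\mathcal C=\{s_2\}$, and neither $s_k$ nor $\mathcal A_k$ changes again. Along the run, $f=\frac12(e_1^2+e_2^2)+\text{const}$, so (D) holds with $\gamma=1/2$. The gaps $e_1,e_2$ tend to zero, while $\mathrm{viol}_3=0.2$ throughout. ∎

The analysis of Rakotomamonjy et al. (2020) assumes a slab that excludes $\rho_k$ and contains $s_k$ in its interior. Feature 3 provides one at every step. If the assumption is instead read as applying to every violated slab, it is a property of the run that an exact solver guarantees. Proposition 2 shows that no positive tolerances guarantee it.

## 5 Conclusion

The accuracy that a working set algorithm needs from its inner solver depends on two properties of a piecewise analytic penalty: whether it allows a continuum of stationary points, and whether it is piecewise quadratic. Summability can be dropped for log-sum and weakened to $\sum\xi_k/\sqrt k<\infty$ for MCP and SCAD. It cannot be weakened for all piecewise $C^2$ penalties at once.

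The main limitation is that the non-convergent runs are worst cases over all solvers satisfying (D) and (T), so a particular solver may need less. The runs for case (c) also accumulate at saddle points. We do not know whether log-sum admits ramps whose order is exponential in $d$.

## A Supplementary material

### A.1 Proof of Theorem 2

It suffices to find an analytic curve through a point with positive coordinates along which

$$f(c(t))=f(c(0))+bt^N(1+O(t)),\quad b>0,\qquad\nabla f(c(t))=O(t^{N-1}).\tag{4}$$

Indeed, an analytic change of parameter removes the factor $1+O(t)$, and slowing the curve by a constant factor then gives a ramp.

For $N=2$, take one feature, with $X=M>0$, $M^2+r''(a)>0$ and $y=Ma+r'(a)/M$. Then $a$ is a nondegenerate local minimizer, and $c(t)=a+t$ satisfies (4).

Now let $N\ge3$, $m=N-2$ and $d=2m+1$. We couple one central feature to $m$ pairs of features whose contributions nearly cancel, and eliminate the pairs by Lyapunov–Schmidt reduction.

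*Step 1: every small Hessian is available.* Put $\mu=-r''(a)>0$, $\kappa=r'''(a)/2\ne0$, and

$$\phi(z)=r(a+z)-r(a)-r'(a)z+\tfrac\mu2z^2=\tfrac\kappa3z^3+O(z^4).$$

For a symmetric matrix $H$ with $\|H\|<\mu$, set $X=(H+\mu I)^{1/2}$ and $y=aX\mathbf 1+r'(a)X^{-1}\mathbf 1$. Expanding the square gives, for small $z\in\mathbb R^d$,

$$f(a\mathbf 1+z)-f(a\mathbf 1)=\tfrac12z^\top Hz+\sum_{i=1}^d\phi(z_i).\tag{5}$$

*Step 2: rescaling.* The function $\phi_\varepsilon(u)=\varepsilon^{-9}\phi(\varepsilon^3u)$ extends analytically in $(\varepsilon,u)$ to $\varepsilon=0$, where it equals $\kappa u^3/3$. For parameters $\sigma=(\sigma_0,\dots,\sigma_m)$, define

$$F(t,u,v)=\tfrac{\sigma_0}2t^2+\phi_\varepsilon(\varepsilon t)+\sum_{j=1}^m\Big[\tfrac12u_j^2-\sigma_jtu_j+\phi_\varepsilon(u_j)\Big]+\sum_{j=1}^m\Big[-\tfrac12v_j^2-jtv_j+\phi_\varepsilon(v_j)\Big].$$

For $\varepsilon>0$, substitute $z=(\varepsilon^4t,\varepsilon^3u,\varepsilon^3v)$. Then $\varepsilon^9F$ equals the right side of (5), for a matrix $H$ whose nonzero entries are among $\varepsilon\sigma_0$, $-\varepsilon^2\sigma_j$, $-\varepsilon^2j$ and $\pm\varepsilon^3$. Thus $\|H\|<\mu$ when $\sigma$ is bounded and $\varepsilon$ is small.

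*Step 3: eliminating the pairs.* At the origin, $F$ and $\nabla F$ vanish, and the Hessian in $(u,v)$ is $\mathrm{diag}(I,-I)$. By the implicit function theorem, $\nabla_{u,v}F=0$ has a solution $(u(t),v(t))$ that vanishes at $t=0$ and is analytic in $(t,\varepsilon,\sigma)$. Write

$$G(t)=F(t,u(t),v(t))=\sum_{i\ge2}g_i(\varepsilon,\sigma)\,t^i.$$

The coefficients $g_i$ are analytic. Along this curve, $\nabla F=(G'(t),0,0)$.

We compute $G$ at $\varepsilon=0$. Let $U(s)=(\sqrt{1+4\kappa s}-1)/(2\kappa)$, which solves $U+\kappa U^2=s$, and put

$$\Psi(s)=\tfrac12U(s)^2-sU(s)+\tfrac\kappa3U(s)^3.$$

Since $\Psi'=-U$, every Taylor coefficient $\Psi_i$ with $i\ge2$ is nonzero. At $\varepsilon=0$ we have $u_j=U(\sigma_jt)$ and $v_j=-U(jt)$, so

$$G(t)=\tfrac{\sigma_0}2t^2+\sum_{j=1}^m\big[\Psi(\sigma_jt)-\Psi(jt)\big].$$

*Step 4: cancelling the coefficients.* At $\varepsilon=0$ and $\sigma^*=(0,1,\dots,m)$, all the $g_i$ vanish. There, the Jacobian of $(g_2,\dots,g_N)$ with respect to $\sigma$ is block triangular, with diagonal blocks

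$$\tfrac12\qquad\text{and}\qquad\big(i\,\Psi_i\,j^{\,i-1}\big)_{3\le i\le N,\ 1\le j\le m}.$$

The second block is a Vandermonde matrix with rows and columns multiplied by nonzero factors. It is therefore invertible.

By the implicit function theorem, for every small $\varepsilon>0$ there is $\sigma$ near $\sigma^*$ with $g_2=\dots=g_{N-1}=0$ and $g_N=\varepsilon$. Fix such a pair with $\|H\|<\mu$. The curve

$$c(t)=a\mathbf 1+(\varepsilon^4t,\varepsilon^3u(t),\varepsilon^3v(t))$$

satisfies (4) with $b=\varepsilon^{10}$. ∎

### A.2 Proof of Theorem 4

**Sufficiency.** Let $\sum\xi_k<\infty$, and consider a bounded run. For a segment $w_k,\dots,w_l$ of the run, put

$$\Lambda=\sum_{k\le i<l}\delta_i,\qquad D=\max_{k\le i<l}\delta_i,\qquad\Xi=\sum_{k\le i<l}\xi_i,$$

all three being zero if $k=l$.

The Hessians of the functions $f_\Gamma$ are uniformly continuous on bounded parts of the cells. Suppose $k<l$ and $w_k,w_l$ lie in the same cell. The trapezoid rule on $[w_k,w_l]$, with (1), (T) and (D), gives

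$$\gamma D^2\le f(w_k)-f(w_l)\le\sqrt d\,\Xi\Lambda+\omega(\Lambda)\Lambda^2.\tag{6}$$

Here $\omega$ is non-decreasing, independent of the segment, and tends to zero at zero.

We prove the following claim by induction on $m$. *There are $C_m$ and $k_m$ such that every segment that starts after $k_m$ and meets at most $m$ cells satisfies $\Lambda\le C_m(\Xi+D)$.* The case $m=0$ is vacuous, with $C_0=0$.

Consider first an *excursion*: a segment with $k<l$ whose endpoints lie in one cell and whose other points avoid that cell. If it meets at most $m$ cells, its interior meets at most $m-1$. Hence $\Lambda\le A(\Xi+D)$, with $A=C_{m-1}+2$. In particular, $\Lambda\to0$ uniformly over such excursions as $k\to\infty$. Squaring and using (6),

$$\Lambda^2\le2A^2\Xi^2+\frac{2A^2}\gamma\Big(\sqrt d\,\Xi\Lambda+\omega(\Lambda)\Lambda^2\Big).$$

For large $k$, we have $2A^2\omega(\Lambda)/\gamma\le1/2$. The inequality then gives $\Lambda\le A'\Xi$ for a constant $A'$.

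Now split a general segment at its visits to the cell of its first point. It consists of excursions, possibly followed by one step and a segment meeting at most $m-1$ cells. Therefore $\Lambda\le A'\Xi+D+C_{m-1}(\Xi+D)$, which proves the claim.

Taking for $m$ the total number of cells gives $\sum\delta_k<\infty$.

**Necessity.** Let $\sum\xi_k=\infty$. Replacing $\xi_k$ by $\min\{\xi_k,1\}$, we may assume $\xi_k\le1$. Put

$$S_k=1+\sum_{i\le k}\xi_i,\qquad\eta_k=\xi_kS_k^{-1/2},\qquad\Delta_k=\xi_kS_k^{-3/2}+\xi_k-\xi_{k+1}.$$

By the Abel–Dini theorem, $\sum\xi_kS_k^{-3/2}<\infty$ and $\sum\xi_k/S_k=\infty$. So $z_k=\sum_{i\ge k}\Delta_i$ decreases strictly to zero. Also,

$$0\le\eta_k-\eta_{k+1}\le(\xi_k-\xi_{k+1})S_k^{-1/2}+\xi_k^2S_k^{-3/2}\le\max\{S_k^{-1/2},\xi_k\}\,\Delta_k.\tag{7}$$

Define $g=0$ on $(-\infty,0]$, $g=\eta_1$ on $[z_1,\infty)$, and

$$g(z_{k+1}+u\Delta_k)=\eta_{k+1}+(\eta_k-\eta_{k+1})(3u^2-2u^3)\qquad(0\le u\le1).$$

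By (7), $0\le g'\le3/2$ and $g'(z)\to0$ as $z\downarrow0$. Hence $g$ is $C^1$.

Let $r(0)=0$ and $r'(t)=B-4t+g(t-2)$ on $[0,z_1+3]$, with $B$ large enough that $r'>0$ there. Continue $r'$ by a decaying exponential with matching value and slope. This defines a $C^2$ penalty that is quadratic on $[0,2]$.

The one-feature problem $X=2$, $y=B/2$ has $f'(w)=g(w-2)$ on $(0,z_1+3)$. The interval $[1,2]$ is therefore a valley. At the point $2+z_k$, the violation is $\eta_k\le\xi_k$, and

$$f(2+z_k)-f(2+z_{k+1})=\tfrac12(\eta_k+\eta_{k+1})\Delta_k\ge\frac{\xi_k^2}{2S_k^2}.$$

Stack this problem with a ramp $c$ of order 2, given by Theorem 2 at $a=1$. The points $w_k=(2+z_k,c(\xi_k))$ satisfy (T), and

$$f(w_k)-f(w_{k+1})\ge\frac{\xi_k^2}{2S_k^2}+\beta(\xi_k-\xi_{k+1})^2,\qquad\delta_k^2\le\frac{2\xi_k^2}{S_k^3}+3(\xi_k-\xi_{k+1})^2.$$

Since $S_k\ge1$, condition (D) holds. Since $\sum\xi_k/S_k=\infty$, Lemma 2 shows that the schedule is not admissible for $r$. ∎
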